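# Certified Tangents for Point-Sampled Curves of Known Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for tangents estimated from unorganized noisy points usually depend on curvature or other unknown smoothness constants. We show that, for a closed curve of known length sampled uniformly in arc length, the error can be measured from the points themselves. We treat $n$ points with Gaussian noise of known level $\sigma$, where $n^{-1/2}\le\sigma\le1$ and the length is scaled to $2\pi$. We construct one mean-square confidence set for the curve and its tangents that is valid for every rectifiable curve in a given bounded region. At simple $C^k$ curves its diameter has the order of the minimax estimation error plus $(\sigma^2/n)^{1/4}$, simultaneously for all integers $k\ge2$. This order is optimal. The minimax term dominates for $k=2$, and for every $k$ at fixed noise. If the length is overestimated by a fraction $\varrho\le1/4$, a term of order $\sqrt\varrho$ is added, and no method avoids it.

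## 1 Introduction

The tangent of a point-sampled curve is estimated at some scale, and a scale is chosen by predicting the error it will produce. Unnikrishnan, Lalonde, Vandapel and Hebert [1] bound the angular error of local principal component analysis (PCA) in terms of curvature and torsion. They estimate these quantities and minimize the bound. The difficulty is that curvature is harder to estimate than the tangent. Fine wiggles can leave almost no trace in the data while changing every tangent.

This paper asks whether the tangent error can be certified without assuming any smoothness. Two features of the model in [1] make this possible: points are uniform in arc length, and their density has a known lower bound. Together these bound the length of the curve. Wiggles use up length, so a wiggly curve of given length must lie, on average, on the inner side of the bends of a nearby smooth curve of that length. This displacement is linear in the distribution of the points. It can be estimated without ordering them and without resolving the wiggles.

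For closed curves of known length, under the sampling and noise assumptions in the abstract, we prove the following.

- The error of any simple $C^k$ curve of constant speed, fitted to independent data, can be measured up to constant factors, down to an explicit level $r$. The true curve need only be rectifiable.
- One confidence set is valid for all rectifiable curves and has diameter of order $r$ on every class of simple $C^k$ curves. At fixed noise it shrinks at every simple rectifiable curve.
- No valid confidence set has a smaller order of diameter on these classes, and none shrinks if the length is overestimated by a fixed fraction.

### 1.1 Related work

Radius selection by perturbation bounds is studied in [1, 2, 3]. Aamari and Levrard [4] give minimax tangent rates for noiseless or slightly perturbed data, and Divol [5] gives a data-driven scale for manifold estimation. Under fixed Gaussian noise, manifold estimation has logarithmic rates [6, 7], as does regression with errors in variables [8]. For vanishing noise, Chen, Li and Yao [9] estimate tangent spaces from density derivatives. Qiao and Yao [10] find the sharp Hausdorff rate at one critical noise level. These guarantees assume regularity of the unknown object. We know of no earlier confidence statement for tangents that dispenses with it.

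The general theory suggests that there should be none. Roughness functionals admit only one-sided inference [11], and pointwise confidence intervals cannot adapt to smoothness [12]. Mean-square confidence balls for a regression function adapt only over a limited range [13, 14]. Adaptation is usually restored by deleting part of the model, for example through self-similarity conditions [15]. Here the target is a derivative, and knowledge of one number takes the place of such conditions.

Several of our tools are borrowed. That excess length controls tilt is the classical calibration argument [16], and our use of Wirtinger's inequality goes back to Hurwitz's proof of the isoperimetric inequality. Unbiased estimation of polynomial moments under Gaussian noise is used in [17, 18]. Oscillating pairs of curves appear in the lower bound of [6].

### 1.2 Approach and paper outline

The argument has five steps.

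1. We state the model and define the scale $h$ and the level $r$ (Section 2).
2. We express the squared tangent error of a fitted curve through averages over the unordered, noise-free points (Section 3).
3. We estimate those averages from noisy points (Section 4).
4. We construct a minimax fitted curve and the confidence set, and discuss their behavior (Section 5).
5. We prove matching lower bounds (Section 6).

Two auxiliary lemmas are proved in the appendices.

## 2 Curve model

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry its uniform probability measure, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Fix $D\ge2$ and $R\ge2$. Our assumptions are as follows.

1. The curve belongs to the class $\mathcal L$ of all 1-Lipschitz maps $\gamma:\mathbb T\to\{z\in\mathbb R^D:|z|\le R\}$.
2. We observe $Y_i=\gamma(S_i)+\sigma Z_i$ for $i\le n$. The unobserved $S_i$ are uniform on $\mathbb T$, the $Z_i$ are standard Gaussian, and all are independent.
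3. The noise level is known, and $n^{-1/2}\le\sigma\le1$.

Write $\mu_\gamma$ for the law of $\gamma(S_i)$. The *slack* of $\gamma$ is
$$s(\gamma)=1-\|\gamma'\|^2 .$$
It vanishes exactly when $\gamma$ has length $2\pi$ and is sampled uniformly in arc length. Other members of $\mathcal L$ are sampled more densely, and possibly unevenly. If sampling is uniform but the true length is $2\pi(1-\varrho)$, then $s\asymp\varrho$.

The starting point and orientation are not identifiable. We therefore measure position and tangent error by
$$d(\gamma,\gamma_0)=\min_{\iota}\big(\|\gamma\circ\iota-\gamma_0\|+\|(\gamma\circ\iota)'-\gamma_0'\|\big),\qquad \iota(t)=\pm t+c .$$

For an integer $k\ge2$, let $\mathcal C_k(K)$ consist of the $C^k$ curves in $\mathcal L$ that have constant speed $v\in[3/4,1]$ and satisfy
$$\|\gamma\|_{C^k}\le K,\qquad |\gamma(t)-\gamma(t')|\ge \operatorname{dist}(t,t')/K. \tag{1}$$

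Put $N=n\sigma^{2k-1}$ and $\Lambda=\max(1,\log N)$. Define
$$h=\begin{cases}(\sigma^2/n)^{1/(2k+1)},&N\le e,\\[2pt] \operatorname{arsinh}(\sigma\sqrt\Lambda)/\Lambda,&N>e,\end{cases}
\qquad\qquad r=h^{k-1}+\Big(\frac{\sigma^2}{n}\Big)^{1/4}. \tag{2}$$
Both tend to zero as $n\to\infty$, uniformly in $\sigma$.

Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $D,R,k,K$ and the stated probability levels. Unless noted otherwise, $n$ exceeds a threshold depending on the same quantities.

## 3 An objective function for the tangent error

### 3.1 Coordinates near a fitted curve

Fix $\gamma_0\in\mathcal C_k(K)$ with speed $v$, and let $u(z)$ be the distance from $z$ to its image. Let $Q=[-2R,2R]^D$.

**Lemma 1.** *There are maps $F_0:\mathbb R^D\to\mathbb C$ and $q_0:\mathbb R^D\to\mathbb R^{D+1}$, supported in $Q$ and bounded in $C^k$, such that*
$$F_0(\gamma_0(t))=e^{it},\qquad \nabla F_0(\gamma_0(t))=ie^{it}\gamma_0'(t)/v^2,$$
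$$|Dq_0(\gamma_0(t))\,y|=\operatorname{dist}(y,\mathbb R\gamma_0'(t)),\qquad |q_0(z)|\asymp u(z)\ \text{ for } |z|\le R.$$

The proof is in Appendix A. On a tube $\{u<c_0\}$, the map $\tau=\arg F_0$ takes values in $\mathbb T$ and is bounded in $C^k$. It satisfies
$$\tau(\gamma_0(t))=t,\qquad \nabla\tau(\gamma_0(t))=\gamma_0'(t)/v^2,\qquad |z-\gamma_0(\tau(z))|\lesssim u(z). \tag{3}$$

### 3.2 The length identity

Let $1-v\le\epsilon\lesssim1$. Let $F$ and $q$ be smooth maps with
$$|F-F_0|+|\nabla F-\nabla F_0|+|q-q_0|\lesssim\epsilon\quad\text{on } \{|z|\le R\}.$$
Define
$$W=|\nabla F|^2-|F|^2,\qquad \mathcal E(\gamma)=\int (W+|q|^2)\,d\mu_\gamma+\Big|\int F\,d\mu_\gamma\Big|^2 .$$
When $F=F_0$ and $v=1$, the function $W$ vanishes on $\gamma_0$ and has gradient $2\gamma_0''$ there. It thus measures displacement toward the center of curvature.

**Proposition 2.** *For every $\gamma\in\mathcal L$ we have $\mathcal E(\gamma)\ge0$ and*
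$$\Delta^2:=\mathcal E(\gamma)+\epsilon^2\ \asymp\ d(\gamma,\gamma_0)^2+s(\gamma)+\epsilon^2. \tag{4}$$

*Proof.* Abbreviate $d=d(\gamma,\gamma_0)$, $s=s(\gamma)$ and $\mu=\mu_\gamma$. Put $x=u\circ\gamma+\epsilon$. Wirtinger's inequality and $|\gamma'|\le1$ give
$$\int|F|^2d\mu-\Big|\int F\,d\mu\Big|^2\le\|(F\circ\gamma)'\|^2\le\int|\nabla F|^2d\mu .$$
Hence $\mathcal E\ge\int|q|^2d\mu$. Together with Lemma 1 this yields
$$\|x\|\lesssim\min(\Delta,\,d+\epsilon),\qquad |W\circ\gamma|\lesssim x,\qquad \Big|\int F\,d\mu\Big|\lesssim d+\epsilon. \tag{5}$$

Both sides of (4) are bounded, so we may assume that one of them is below a small constant. Then $\|x\|$ is small. Since $x$ is 1-Lipschitz, $\sup x\lesssim\|x\|^{2/3}$ is small too, and $\gamma$ lies in the tube. Also $|\int F\,d\mu|$ is small, either by (5) or because its square is at most $\mathcal E+|\int W\,d\mu|$.

Put $\theta=\tau\circ\gamma$ and $V=(\nabla\arg F)\circ\gamma$. Along $\gamma$,
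$$F=e^{i\theta}+O(x),\qquad \nabla F/F=i\gamma_0'(\theta)+O(x).$$
So the real part of $\nabla F/F$ is $O(x)$, and its imaginary part is $V=\gamma_0'(\theta)+O(x)$. Both $|F|^2-1$ and $|V|^2-1$ are $O(x)$. Therefore
$$W\circ\gamma=|V|^2-1+O(x^2). \tag{6}$$

The average $\int V\cdot\gamma'$ is the winding number of $F\circ\gamma$. Its modulus is at most $\sup|V|<2$. If it were zero, $\phi=\arg F\circ\gamma$ would be a real periodic function, and Wirtinger's inequality would give
$$\Big|\int e^{i\phi}\Big|\ge\int\cos\Big(\phi-\int\phi\Big)\ge1-\tfrac12\|\phi'\|^2\ge\tfrac13 .$$
This contradicts the smallness of $\int F\,d\mu$. After reversing $\gamma$ if necessary, the winding number is therefore 1. Expanding the square gives $\|V-\gamma'\|^2=\|V\|^2-1-s$. By (6),
$$\boxed{\ \int W\,d\mu=\|\gamma'-V\|^2+s+O(\|x\|^2).\ } \tag{7}$$

It follows that $\|\gamma'-\gamma_0'(\theta)\|^2+s\lesssim\Delta^2$. By (3),
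$$\theta'=1+O\big(x+|\gamma'-\gamma_0'(\theta)|\big),$$
so $\theta(t)=t+c+O(\Delta)$ uniformly. Since $\gamma_0$ and $\gamma_0'$ are Lipschitz, $d\lesssim\Delta$. This is one direction of (4).

For the other, assume that $d^2+s+\epsilon^2$ is small, and parametrize $\gamma$ so that the identity attains $d$. By (1) and (3), $\operatorname{dist}(\theta(t),t)\lesssim|\gamma(t)-\gamma_0(t)|$. Hence $\|V-\gamma'\|\lesssim d+\epsilon$. The winding number is then $1-s+O(d+\epsilon)$, so it equals 1. Now (5) and (7) give $\mathcal E\lesssim d^2+s+\epsilon^2$. ∎

The approximation error $\epsilon$ enters (4) only through its square. This allows us to replace $F_0$ and $q_0$ by polynomials without losing in the rate.

## 4 Estimating the objective from noisy points

### 4.1 Polynomial estimators

Let $Z,Z'$ be independent standard Gaussian vectors, and put $\zeta=Z+iZ'$. For a polynomial $P$ define
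$$P^\sharp(y)=\mathbb E\,P(y+i\sigma Z'),\qquad \hat P=\frac1n\sum_iP^\sharp(Y_i).$$
Every nonconstant monomial in $\zeta$ has mean zero, by rotation invariance. With Jensen's inequality this gives
$$\mathbb E\,P^\sharp(Y_i)=\int P\,d\mu_\gamma,\qquad \mathbb E|P^\sharp(Y_i)|^2\le\int\mathbb E|P(z+\sigma\zeta)|^2\,d\mu_\gamma(z). \tag{8}$$
Expressions such as $|F|^2$ are read as polynomials in the real variable $z$ before they are evaluated at complex points.

Put $A=e^{\Lambda/(5k)}$ and $H_0=(n^k\sigma)^{-1/(2k+1)}$. The following lemma is proved in Appendix B.

**Lemma 3.** *There are an integer $m$ with $1/m\lesssim h$, and a function $\Theta\ge1$ of $\zeta$ with $(\mathbb E\Theta^4)^{1/2}\lesssim A$, with the following property. Every real $g$ supported in $Q$ with $\|g\|_{C^k}\lesssim1$ has a polynomial approximation $g_m$ such that, for $|z|\le R$:*

*(a) $|g_m-g|\lesssim m^{-k}$ and $|\nabla g_m-\nabla g|\lesssim m^{1-k}$ at $z$.*

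*(b) Both $g_m$ and $\nabla g_m$ change by $O\big(\sigma(1+|\zeta|)^k+\sigma^{k-1}\Theta\big)$ between $z$ and $z+\sigma\zeta$.*

*(c) $|g_m(z+\sigma\zeta)|\lesssim\Theta\big(\sum_{j<k}\sigma^j|\nabla^jg(z)|+\sigma^k\big)$.*

*Moreover,*
$$\frac1n+\frac{\sigma+\sigma^{k-1}A}{\sqrt n}\lesssim r^2, \tag{9}$$
$$\sigma H_0A^2\lesssim h^k,\qquad \sigma^k\lesssim Ah^k,\qquad H_0A/\sqrt\sigma\to0\ \text{ uniformly in }\sigma. \tag{10}$$

### 4.2 The error of a fitted curve

From now on, $F$ and $q$ are the approximations of $F_0$ and $q_0$ given by Lemma 3, applied to each real component. Set
$$\epsilon=m^{1-k}+1-v,\qquad P=W+|q|^2,\qquad \hat\rho^{\,2}=\big(\hat P+|\hat F|^2\big)_++\epsilon^2+r^2 .$$
These quantities are computed from $\gamma_0$ and the data.

**Theorem 1.** *Let $\gamma_0\in\mathcal C_k(K)$ be fixed, or fitted to independent data. Let $a>0$. For every true curve $\gamma\in\mathcal L$, the following hold with probability at least $1-a$.*

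*(a) $\hat\rho\asymp d(\gamma,\gamma_0)+\sqrt{s(\gamma)}+r$.*

*(b) Suppose that both curves have unit speed and that $d(\gamma,\gamma_0)$ is below a small constant. Let $T_0(z)$ be the unit tangent of $\gamma_0$ at the point nearest to $z$. Then*
$$\Big|\sqrt{\hat W_+}-\min_\pm\|\gamma'\pm T_0\circ\gamma\|\Big|\lesssim\|u\circ\gamma\|+r .$$

Part (b) gives the tangent error with leading constant one whenever that error dominates both the position error and $r$.

*Proof.* The polynomial $P$ is a signed sum of squares of real components of $F$, $\nabla F$ and $q$. Also $|P|\lesssim u+\epsilon$ on the ball. By (5), (8) and Lemma 3(b),
$$(\mathbb E|P^\sharp|^2)^{1/2}\lesssim\|x\|+\sigma+\sigma^{k-1}A,\qquad (\mathbb E|F^\sharp|^2)^{1/2}\lesssim1+\sigma^{k-1}A .$$
The first bound also holds for $W$. By Chebyshev's inequality and (9), with probability at least $1-a$,
$$\Big|\hat P-\int P\,d\mu_\gamma\Big|+\Big|\hat W-\int W\,d\mu_\gamma\Big|\lesssim\|x\|r+r^2,\qquad \Big|\hat F-\int F\,d\mu_\gamma\Big|\lesssim r. \tag{11}$$

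By (4) and (5), both $\|x\|$ and $|\int F\,d\mu_\gamma|$ are $O(\Delta)$. Hence
$$|\hat\rho^{\,2}-\Delta^2|\le C(\Delta r+r^2)\le\tfrac12\Delta^2+C'r^2 .$$
Since $\hat\rho\ge r$, we get $\hat\rho\asymp\Delta+r$. Moreover, $1-v\le1-\|\gamma'\|+d\le s+d$, so $\epsilon\lesssim r+s+d$. Now (a) follows from (4).

In (b) we have $s=0$ and $\epsilon\lesssim r$. Equations (7) and (11) give
$$\hat W=\|\gamma'-V\|^2+O\big((\|x\|+r)^2\big).$$
Take square roots and use $V=T_0\circ\gamma+O(x)$. The orientation in (7) attains the minimum because it makes the norm small. ∎

## 5 Angular bounds and their behavior

### 5.1 A fitted curve at the optimal scale

**Theorem 2.** *There is an estimator $\hat\gamma$ with values in $\mathcal C_k(K)$ such that, for every $a>0$ and every $\gamma\in\mathcal C_k(K)$, we have $d(\hat\gamma,\gamma)\lesssim h^{k-1}$ with probability at least $1-a$.*

*Proof.* Let $H(\gamma,\gamma_0)$ be the $L^2$ distance between the square roots of the densities of one observation under the two curves. By convexity,
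$$H(\gamma,\gamma_0)\le\|\gamma-\gamma_0\|/(2\sigma). \tag{12}$$
A bounded subset of $C^k(\mathbb T)$ has an $L^2$ $\delta$-net of log-cardinality $O(\delta^{-1/k})$. So $\mathcal C_k(K)$ has an $H_0$-net for $H$ of log-cardinality $O((\sigma H_0)^{-1/k})=O(nH_0^2)$.

We use the Le Cam–Birgé selection theorem [19]. From $M$ given laws, it selects one whose expected squared Hellinger distance to the truth is at most a universal constant times the smallest such squared distance plus $(1+\log M)/n$. Applied to the net, it gives $H(\hat\gamma,\gamma)\lesssim H_0$ with probability at least $1-a$. It remains to prove that, for $\gamma_0,\gamma\in\mathcal C_k(K)$,
$$H(\gamma,\gamma_0)\lesssim H_0\quad\Longrightarrow\quad d(\gamma,\gamma_0)\lesssim h^{k-1}.$$
Under this hypothesis, (8) and Cauchy–Schwarz give, for any polynomial $p$,
$$\Big|\int p\,d(\mu_\gamma-\mu_{\gamma_0})\Big|\lesssim H_0\Big(\int\mathbb E|p(z+\sigma\zeta)|^2\,d(\mu_\gamma+\mu_{\gamma_0})\Big)^{1/2}. \tag{13}$$

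*Step 1: aligning the curves.* Let $g=q_0\circ\gamma$, which is bounded in $C^k$. Taking $p=|q|^2$ in (13) gives $\|g\|^2\lesssim m^{-2k}+H_0A\to0$. By interpolation, $y=|g|+|g'|$ tends to zero uniformly. So $\gamma$ lies in the tube, and we put $\theta=\tau\circ\gamma$.

Since $g'=Dq_0(\gamma)\gamma'$, the component of $\gamma'$ normal to $\gamma_0'(\theta)$ is $O(y)$. Let $\tilde v$ be the speed of $\gamma$. After a possible reversal,
$$\gamma'=(\tilde v/v)\,\gamma_0'(\theta)+O(y),\qquad \theta'=\tilde v/v+O(y)\in(\tfrac12,\tfrac32).$$
Thus $\theta$ is a diffeomorphism of degree one whose inverse is bounded in $C^k$. Integrating $\theta'$ gives $\tilde v/v=1+O(\|y\|)$, and hence $d(\gamma,\gamma_0)\lesssim\|y\|$. By Parseval's identity, $\|g'\|\lesssim\|g\|/h+h^{k-1}$. It therefore suffices to show that $\|g\|\lesssim h^k$.

*Step 2: testing against the residual.* Put $G=g\circ\theta^{-1}$. Let $\omega$ be $G\circ\tau$ times a smooth cutoff that is supported in the tube and equals 1 on $\{u\le c_0/2\}$. Then $\omega\circ\gamma=g$ and $\omega\circ\gamma_0=G$. Take $p=\omega_m\cdot q$. By Lemma 3(a),
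$$\int p\,d(\mu_\gamma-\mu_{\gamma_0})\ge\|g\|^2-Ch^k(\|g\|+h^k).$$
For $z$ on either curve, Lemma 3(c) gives
$$|p(z+\sigma\zeta)|\lesssim\Theta^2\Big(\sum_{j<k}\sigma^j|G^{(j)}(\tau(z))|+\sigma^k\Big)\big(\sup|g|+\sigma\big).$$
Under either measure, $\tau(z)$ has a bounded density. Parseval's identity gives $\sigma^j\|G^{(j)}\|\lesssim\|g\|+\sigma^k$. Averaging the Lipschitz function $|g|$ over an interval of length $\sigma$ gives $\sup|g|\lesssim\sigma+\|g\|/\sqrt\sigma$. Hence (13) yields
$$\|g\|^2\lesssim h^k(\|g\|+h^k)+H_0A\,(\|g\|+\sigma^k)\big(\sigma+\|g\|/\sqrt\sigma\big).$$
By (10), the last term is $O(h^k\|g\|+h^{2k})+o(1)\|g\|^2$. So $\|g\|\lesssim h^k$. ∎

### 5.2 The confidence set

**Theorem 3.** *For each $\alpha\in(0,1)$ there is a set $\hat{\mathcal S}\subset\mathcal L$, computed from the data and from $\alpha,\sigma,R$, with the following properties. Diameters are taken in $d$.*

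*(a) For every $n\ge2$ and every $\gamma\in\mathcal L$, $\ \mathbb P_\gamma(\gamma\in\hat{\mathcal S})\ge1-\alpha$.*

*(b) For all $k\ge2$, $K$ and $a>0$, and every $\gamma\in\mathcal C_k(K)$, with probability at least $1-a$,*
$$\operatorname{diam}\hat{\mathcal S}\ \lesssim\ h^{k-1}+(\sigma^2/n)^{1/4}+\sqrt{s(\gamma)} .$$

*(c) For fixed $\sigma$ and every injective $\gamma\in\mathcal L$ of unit speed, $\operatorname{diam}\hat{\mathcal S}\to0$ in probability.*

*Proof.* Split the sample in halves. Using half of the points changes only the constants in Theorems 1 and 2.

For each pair of integers $k\ge2$ and $K\ge1$, compute the estimator $\hat\gamma$ of Theorem 2 from the first half. Compute its statistic $\hat\rho$ from the second half. Form the ball $\{\tilde\gamma:d(\tilde\gamma,\hat\gamma)\le C\hat\rho\}$, where $C$ is the constant of Theorem 1(a) at level $\alpha2^{-k-K}$. If $\mathcal C_k(K)$ is empty, or $n$ is below the threshold for this pair, use $\mathcal L$ instead.

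Next enumerate the monomials as $M_1,M_2,\dots$, and put $b_j=\sup_{|z|\le R}\mathbb E|M_j(z+\sigma\zeta)|^2$. Let $\hat{\mathcal S}$ consist of the $\tilde\gamma\in\mathcal L$ that lie in all the balls and satisfy
$$\Big|\int M_j\,d\mu_{\tilde\gamma}-\hat M_j\Big|^2\le\frac{2^{j+1}b_j}{\alpha n}\quad\text{for all }j. \tag{14}$$

Theorem 1(a) holds for every true curve in $\mathcal L$, whether or not it is smooth. So the balls miss $\gamma$ with total probability at most $\alpha/2$. By Chebyshev's inequality the same is true of (14). This proves (a).

For (b), apply Theorem 2 and the upper bound on $\hat\rho$ in Theorem 1(a) to the ball with index $(k,\lceil K\rceil)$.

For (c), condition (14) forces each moment to converge in probability to that of $\mu_\gamma$, uniformly over $\hat{\mathcal S}$. So it suffices to show that $d(\gamma_j,\gamma)\to0$ whenever $\gamma_j\in\mathcal L$ and all moments of $\mu_{\gamma_j}$ converge to those of $\mu_\gamma$.

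Every subsequence has a further subsequence converging uniformly to some $\gamma_*\in\mathcal L$ with $\mu_{\gamma_*}=\mu_\gamma$. The map $\gamma^{-1}\circ\gamma_*$ is a continuous surjection of $\mathbb T$. It is 1-Lipschitz, because a path is at least as long as any simple arc that it covers. Its degree is not zero, since its range would then have length at most $\pi$. It is therefore an isometry. Finally, $\gamma_j'\to\gamma_*'$ weakly and $\|\gamma_j'\|\le1=\|\gamma_*'\|$, so the convergence is strong. ∎

### 5.3 Behavior of the bound

1. **Sampling density.** For $N\le e$, the scale $h$ is the usual regression bandwidth. For $1<\log N\le\sigma^{-2}$ it has order $\sigma/\sqrt{\log N}$, and further points change it very little. A similar insensitivity to density was observed for the PCA radius in [1]. At fixed noise, $h\asymp\log\log n/\log n$.

2. **Cost of certification.** For $k=2$ we have $r\asymp h$ throughout the range of $\sigma$ (Appendix B). For $k\ge3$ we have $r\asymp h^{k-1}$ whenever $n\sigma^{4k-6}\ge(\log n)^{4k-4}$, and in particular at fixed noise. In these cases, validity over all rectifiable curves costs only a constant factor.

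3. **Known density in place of known length.** Suppose the points form a Poisson process of known constant intensity along the curve. Their number gives an upper confidence bound on the length, with relative excess of order $n^{-1/2}$. Conditionally on that number, Theorem 3 applies after rescaling, with $\sqrt s$ of order $n^{-1/4}$.

## 6 Lower bounds

Each term in Theorem 3(b) is necessary.

**Theorem 4.** *Let $\hat{\mathcal S}$ be any confidence set with coverage at least $9/10$ at every unit-speed curve in $\mathcal L$.*

*(a) At every $\gamma\in\mathcal C_k(K)$, with probability at least $1/2$,*
$$\operatorname{diam}\hat{\mathcal S}\gtrsim(\sigma^2/n)^{1/4}+\sqrt{s(\gamma)}.$$

*(b) Let $K$ exceed a constant $K_0(k)$. For every estimator $\hat\gamma$ there is a unit-speed $\gamma\in\mathcal C_k(K)$ at which $d(\hat\gamma,\gamma)\gtrsim h^{k-1}$ with probability at least $1/3$. Consequently, at some such curve, $\operatorname{diam}\hat{\mathcal S}\gtrsim h^{k-1}$ with probability at least $1/5$.*

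We use the fact that the total variation distance between samples of size $n$ is at most $\sqrt n\,H$.

### 6.1 Hidden wiggles

*Proof of (a).* Let $\gamma$ have speed $v$. Put $\lambda=1-\sigma/(10R\sqrt n)$ and $b=(1-\lambda^2v^2)^{1/2}$. Then $b^2\ge\max(s(\gamma),1-\lambda)$.

Choose a measurable unit normal field along $\gamma$. By Lyapunov's convexity theorem, its sign can be changed so that the resulting field $\xi_j$ has integral zero on each of $j$ equal subintervals of $\mathbb T$. The curve
$$\gamma_j(t)=\lambda\gamma(t)+b\int_0^t\xi_j(t')\,dt'$$
is closed and has unit speed. It tends uniformly to $\lambda\gamma$, so it belongs to $\mathcal L$ for large $j$.

For every $\iota$, the inner product of $\gamma_j'-(\gamma\circ\iota)'$ with $\xi_j$ is $b+O(1/j)$. Hence $d(\gamma_j,\gamma)\ge b/2$ for large $j$. By (12), the two samples are then within total variation $1/10$. Under $\gamma$, the set $\hat{\mathcal S}$ contains both curves with probability at least $7/10$. ∎

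### 6.2 Unresolved detail

*Proof of (b).* The statement about $\hat{\mathcal S}$ follows from the one about estimators, by taking a point of $\hat{\mathcal S}$ as the estimator.

For $\gamma,\tilde\gamma\in\mathcal C_k(K)$ we have
$$\|\gamma'-\tilde\gamma'\|\lesssim d(\gamma,\tilde\gamma)+\|\gamma-\tilde\gamma\|. \tag{15}$$
Indeed, for the optimal $\iota$, the right side bounds $\|\gamma\circ\iota-\gamma\|$. By (1), either that side is bounded below by a constant, or $\iota$ is a shift of at most that order. Both cases give (15).

All curves below are planar, so the remaining coordinates can be ignored.

*Case 1: $n\sigma^{2k}>1$.* Here $\Lambda\ge(\log n)/(2k)$. Put $j=\lceil(4k+1)/h\rceil$, and define $\gamma^+=\rho e^{i\vartheta}$ by
$$\rho(t)=\rho_0+j^{-k}\cos jt,\qquad \vartheta'=\sqrt{1-\rho'^2}/\rho,\qquad\vartheta(0)=0 .$$
Choose $\rho_0=1+o(1)$ so that $\vartheta'$ has mean 1. Let $\gamma^-(t)=e^{-i\pi/j}\gamma^+(t+\pi/j)$.

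As a function of $jt$, the mean-zero function $\vartheta'-1$ and its first $k$ derivatives are $O(j^{-k})$. So both curves are unit-speed members of $\mathcal C_k(K_0)$. They differ by $O(j^{-k})$, while their derivatives differ in $L^2$ by order $j^{1-k}$. By (15), $d(\gamma^+,\gamma^-)\gtrsim h^{k-1}$.

The two observation densities are rotations of each other, and each is invariant under rotation by $2\pi/j$. Their difference therefore contains only angular harmonics whose order $\ell$ is a nonzero multiple of $j$.

Consider a Gaussian density centered at radius $\rho$, and shift its polar angle by $\pm iy$. Its modulus becomes a Gaussian density centered at radius $\rho\cosh y$, multiplied by $\exp(\rho^2\sinh^2y/2\sigma^2)$. Take $y=h\Lambda$, so that $\sinh y=\sigma\sqrt\Lambda$. Since $\rho^2\le2$, a contour shift bounds the $L^1$ norm of the $\ell$th harmonic by $e^{\Lambda-|\ell|h\Lambda}$. The two densities thus differ by $O(e^{-4k\Lambda})=O(n^{-2})$ in $L^1$. Every test between the two samples errs with probability $1/2-o(1)$ under one of them, which proves the claim.

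*Case 2: $n\sigma^{2k}\le1$.* Here $\sigma\le e^{1-\Lambda}$. For a small constant $c_1$, put $b=c_1h$, $M=\lceil\Lambda\rceil$ and $w=2Mb$. Then $w\to0$.

Divide $[-w/2,w/2]$ into $2M$ intervals of length $b$, each carrying a rescaled copy of a fixed smooth bump of height $b^k$. Let $\psi$ be a combination of these bumps with coefficients in $[-1,1]$, subject to
$$\int t^i\psi(t)\,dt=0\qquad(0\le i<M).$$
Choose an extreme point of this set of coefficients. At least $M$ coefficients then equal $\pm1$, so $\int\psi'^2\gtrsim wb^{2k-2}$.

Start with a fixed smooth convex curve of length $2\pi$, centered at the origin, that has two horizontal sides of length 1. On the lower side, replace $J=\lfloor1/w\rfloor$ consecutive pieces of length $w$ by the unit-speed arcs
$$(\xi(t),\pm\psi(t)),\qquad \xi'=\sqrt{1-\psi'^2}.$$
Do the same on the upper side with fixed signs. Both sides contract horizontally by the same amount, so the curve closes after one end is translated. This gives $2^J$ unit-speed curves in $\mathcal C_k(K_0)$. By (15), two of them that differ in at least $J/10$ signs are at distance $\gtrsim b^{k-1}$.

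We claim that changing one sign gives $H^2\le Cc_1/n$, with $C$ independent of $c_1$. By convexity, $H^2\le wH_1^2$, where $H_1$ is the Hellinger distance between the two noisy arcs. If $N\le e$, then $M=1$, and the bound $H_1\le b^k/\sigma$ proves the claim.

Suppose that $N>e$. Then $y:=w^2/\sigma^2\le16c_1^2\Lambda$. After a translation, replacing $\xi(t)$ by $t$ changes $H_1$ by $O(wb^k/\sigma)$, as in (12). The laws of $(t,\pm\psi(t))$ are centered and lie in the disc of radius $w$. Let $\delta_{il}$ be the difference of their moments of order $(i,l)$. After noise is added, their squared Hellinger distance is at most
$$e^{y/2}\sum_{i,l}\frac{\delta_{il}^2}{i!\,l!\,\sigma^{2i+2l}}. \tag{16}$$
This is the moment bound of [17]. It follows by expanding both densities in Hermite polynomials, and bounding one below by $e^{-y/2}$ times the Gaussian density with Jensen's inequality.

We have $|\delta_{il}|\le2w^ib^{kl}$. Moreover, $\delta_{il}=0$ when $l$ is even, and when $l=1$ and $i<M$. Since $b^k/\sigma\le\sigma$, the bound (16) is at most
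$$C\frac{b^{2k}}{\sigma^2}\,e^{y/2}\big(e^{-3M+e^3y}+\sigma^4e^y\big)\le C\frac{b^{2k}}{\sigma^2}\,e^{-2\Lambda}$$
for small $c_1$. Also $w^2\lesssim\Lambda e^{-2\Lambda}$. Therefore
$$H^2\le Cc_1\sigma^{2k-1}\Lambda^{3/2}e^{-2\Lambda}\le Cc_1\sigma^{2k-1}/N=Cc_1/n,$$
as claimed.

Fix $c_1$ so that neighboring samples are within total variation $1/10$. By Assouad's argument, under uniformly random signs any estimator gets at least $0.45J$ signs wrong on average. It therefore gets at least $J/10$ wrong with probability above $1/3$. Apply this to the signs of the member of the family nearest to $\hat\gamma$. ∎

## 7 Conclusions

For a closed curve of known length, sampled uniformly in arc length, the mean-square tangent error can be certified with no assumption on curvature or torsion. Under known Gaussian noise with $n^{-1/2}\le\sigma\le1$, the best certifiable accuracy on simple $C^k$ curves is the minimax error plus $(\sigma^2/n)^{1/4}$. Any surplus in the assumed length enters through its square root.

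Given a fitted curve, the certificate requires only averages of polynomials. The fitted curve of Theorem 2, however, comes from a finite search that we do not claim is efficient, and the constants have not been optimized. We have not treated open arcs, unknown noise levels, or noise below $n^{-1/2}$.

## Appendices

### Appendix A Functions with prescribed gradient on a curve

*Proof of Lemma 1.* Suppose that $f\in C^k(\mathbb T)$ and a vector field $w\in C^{k-1}(\mathbb T)$ satisfy $f'=w\cdot\gamma_0'$. We first construct a $C^k$ function with value $f$ and gradient $w$ along $\gamma_0$.

Fix $t_0$, and choose orthonormal coordinates in which $\gamma_0'(t_0)$ is a positive multiple of $(1,\dots,1)$. On an interval $I$ of fixed small length about $t_0$, each coordinate $\gamma_{0,j}$ has derivative bounded below. Define $C^k$ functions $B_j$ by
$$B_j'(\gamma_{0,j}(t))=w_j(t),\qquad t\in I.$$
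After a constant is added, $\sum_jB_j(z_j)$ has the required value and gradient along $\gamma_0(I)$. It is defined on a ball of fixed small radius about $\gamma_0(t_0)$. By (1), that ball can be chosen to meet no other part of the curve.

Cover the curve by a bounded number of such balls. Combine the local functions with smooth cutoffs that sum to 1 near the curve. The local values agree on the curve, so the terms containing gradients of the cutoffs cancel there.

Taking $f=e^{it}$ and $w=ie^{it}\gamma_0'/v^2$ gives $F_0$. For the first $D$ components of $q_0$, take $f=0$ and let $w$ run through the rows of the orthogonal projection onto the normal space. At $\gamma_0(t)+y$, with $y$ normal, these components equal $y+O(|y|^2)$. Their norm is thus comparable to $u$ on a tube $\{u\le c\}$. For the last component, take a smooth function that vanishes on $\{u\le c/2\}$ and equals 1 on $\{u\ge c,\ |z|\le R\}$. ∎

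### Appendix B Polynomial approximations and their properties

*Proof of Lemma 3.* Put $h_*=\operatorname{arsinh}(\sigma\sqrt\Lambda)/\Lambda$ and $m=\lfloor c/h_*\rfloor$, with $c$ chosen below. We have $h_*\le\sigma$ and $h_*\lesssim h$. So $m\to\infty$ and $1/m\lesssim\min(\sigma,h)$.

The multivariate Jackson theorem [20] gives, for $g\in C^k$ supported in $Q$, a polynomial $g_m$ of degree at most $m$ with
$$\sup_Q|\nabla^j(g-g_m)|\le Cm^{j-k}\|g\|_{C^k}\qquad(0\le j\le k).$$
This proves (a), and shows that $\nabla^kg_m$ is bounded on $Q$.

By Bernstein's inequality, a polynomial of degree $m$ bounded by 1 on $[-1,1]$ is bounded by $|y+\sqrt{y^2-1}|^m$ at complex $y$, where the branch of modulus at least 1 is taken. Applying this in each coordinate gives
$$|\nabla^kg_m(z+w)|\lesssim(1+C_0|w|)^{Dm}\qquad(|z|\le R,\ w\in\mathbb C^D).$$
Taylor's formula at $z$ now gives (b) and (c), with
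$$\Theta=(1+|\zeta|)^k(1+C_0\sigma|\zeta|)^{Dm}.$$

By concavity of the logarithm, and since $\log(1+y)\le\operatorname{arsinh}y$,
$$\log(1+C_0\sigma|\zeta|)\le\big(1+C_0|\zeta|/\sqrt\Lambda\big)\,h_*\Lambda .$$
Hence $Dm\log(1+C_0\sigma|\zeta|)\le cD(1+C_0)(\Lambda+|\zeta|^2)$. For small $c$, this gives $(\mathbb E\Theta^4)^{1/2}\lesssim A$.

It remains to check (9) and (10). We always have $1/n\le\sigma/\sqrt n\le r^2$ and $\sigma H_0=\sigma^kN^{-k/(2k+1)}$.

Suppose that $N\le e$. Then $A\lesssim1$, $\sigma\lesssim h$ and $\sigma H_0=h^k$. Also
$$H_0^2/\sigma=(n^{2k}\sigma^{2k+3})^{-1/(2k+1)}\le n^{-1/10}.$$
This gives (9) and (10).

Suppose that $N>e$. Then $A=N^{1/(5k)}$ and $\sigma/\Lambda\lesssim h\le\sigma$. Thus $\sigma^k\lesssim Ah^k$ and
$$\sigma H_0A^2\le\sigma^kN^{-1/5}\lesssim h^k,\qquad H_0A/\sqrt\sigma\lesssim h^k\sigma^{-3/2}\le h^{1/2},$$
which gives (10). For (9) there are three cases.

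1. If $k=2$, then $\sigma A/\sqrt n=\sigma^{5/2}N^{-2/5}\lesssim h^2$. This also shows that $r\asymp h$, which for $k=2$ and $N\le e$ is immediate from (2).
2. If $k\ge3$ and $\sigma A\le1$, then $\sigma^{k-1}A\le\sigma$.
3. If $k\ge3$ and $\sigma A>1$, then $\sigma>n^{-1/(5k)}$. Since $(2k-1)/(5k)<1/2$, we get $A/\sqrt n\le n^{1/(5k)-1/2}\lesssim h^{2k-2}$. ∎
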